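# Learnability with Partial Labels beyond Label Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial labels learning (PLL) is known to be feasible when the process that generates the bags is given, or when a pointwise assumption such as label alignment ties the bags to the Bayes rule. Outside these cases, an unknown process that varies with the instance has appeared out of reach. We show that such a process can often be learned from the bags themselves, and we characterize when. The process may range over any σ-compact algebra of functions, for example all Hölder functions or the algebra generated by ReLU networks. For processes that keep the true label and satisfy a rank condition, a label posterior is always identifiable if and only if its coordinates are linearly independent over that algebra. This property is generic, and a single learner is Bayes consistent whenever it holds. For Hölder processes we also determine the minimax excess risk up to constants. It has three regimes, and in one of them it equals the rate with clean labels.

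## 1 Introduction

In partial labels learning (PLL), the training data give a bag of candidate labels for each instance, and the classifier is judged on the true label (Cour et al., 2011). Bags reflect the annotator as well as the label. A radiologist may name a common condition without hesitation but list several candidates for a rare one, and this habit may change with the quality of the image. The label seen most often in the bags then need not be the most probable label.

Most existing guarantees remove this difficulty by assumption. Some take the bag generation process to be known (Cid-Sueiro, 2012; Feng et al., 2020). Others restrict it so that the bag distribution at a single instance reveals the Bayes label (Liu and Dietterich, 2014; Cabannes et al., 2020; Lv et al., 2023; Wu et al., 2023). Errandonea et al. (2026) sharpened both routes. They proved that a known process permits learning exactly when its columns are linearly independent. They also showed that their PL A-$k$NN rule is consistent for all label-aligned bags, and that no algorithm is consistent on a strictly larger set of scenarios. This leaves open the case of a process that is unknown, instance-dependent and misaligned.

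Work on related problems recovers an unknown corruption by comparing different instances. Katz-Samuels et al. (2019) identify instance-independent partial label models when the class distributions are jointly irreducible. Nonignorable missing data models are identified by a known covariate that does not affect the missingness and satisfies a completeness condition (D'Haultfœuille, 2010; Li et al., 2021). Datta and Stein (2025) recover a constant regression slope under spatial confounding from local differences of random fields. In each case the quantity being recovered is constant, at least along known directions.

Here the process may vary in every direction, and we assume neither alignment nor anchor points. Our contributions are the following.

- We characterize the families of unknown instance-dependent processes that permit Bayes consistency for all *free* posteriors. The condition is the same as for processes that do not vary at all (Theorem 2.4).
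- For bags that contain the true label, we show that a leave-one-out rank condition suffices and cannot be dropped. We also show that freeness is exactly what identifiability requires of the posterior (Theorem 2.5).
- We prove that free posteriors are generic. They include logistic posteriors when the process is computed by ReLU networks, so the process may be less smooth than the posterior (Proposition 2.7).
- For Hölder processes we present an algorithm, PL-Span, and prove matching upper and lower bounds on the excess risk (Theorems 3.2 and 3.3).

## 2 Learnability with an unknown process and the freeness condition

### 2.1 Preliminaries

Instances lie in $\mathcal X=[0,1]^d$, labels in $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$, and bags in $\mathcal S=2^{\mathcal Y}$. The set of bags containing $y$ is $\mathcal S_y$. A *scenario* consists of:

- an instance distribution $\mu$ with support $\mathcal X$;
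- a continuous *posterior* $\eta$, with positive entries $\eta_y(x)=P(y|x)$;
- a continuous *bag generation process* $M$, the column-stochastic matrix with entries $M_{s,y}(x)=P(s|y,x)$.

The bag distribution at $x$ is $p(x)=M(x)\eta(x)$. The learner sees $n$ i.i.d. pairs $(x_l,s_l)$ and knows none of $\mu,\eta,M$. It is Bayes consistent if the misclassification risk $\mathcal R(\hat y)$ of its classifier tends almost surely to the Bayes risk $\mathcal R^*$. A scenario is *label-aligned* if $\arg\max_yP(\mathcal S_y|x)=\arg\max_y\eta_y(x)$ for all $x$.

A running example is the *abstention process* with rates $\pi_y(x)$. Given label $y$, it outputs $\{y\}$ with probability $\pi_y(x)$ and $\mathcal Y$ otherwise.

We write $e_y,e_s$ for coordinate vectors, $\|\cdot\|$ for Euclidean and operator norms, and $V=\{v\in\mathbb R^c:\sum_yv_y=0\}$. The Hölder norm $\|\cdot\|_{C^\gamma}$ bounds the derivatives up to order $\lceil\gamma\rceil-1$, together with the Hölder seminorm of the highest ones with the remaining exponent.

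Two objects describe what the learner knows about the process. The first restricts its values. A *family* $\mathcal M$ is a locally closed set of column-stochastic matrices of rank $c$. Full rank is needed even for a known process (Errandonea et al., 2026, Theorem 2.2).

The second restricts its variation. An *admissible algebra* $\mathbb A\subset C(\mathcal X)$ contains the constants, is closed under sums and products, and is a countable union of sets that are compact in the uniform norm. Every σ-compact class of functions generates one. Examples are the constants, $C^\gamma$, the union $\bigcup_{\gamma>0}C^\gamma$, and the algebra generated by ReLU networks of all sizes.

An *$(\mathbb A,\mathcal M)$-process* has all its entries in $\mathbb A$ and all its values in $\mathcal M$.

### 2.2 Learnability with an unknown process

At a single instance, $p(x)$ usually has many factorizations $M(x)\eta(x)$. The next condition prevents a process from imitating the variation of the posterior across instances. It plays the role that completeness plays for missing data.

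**Definition 2.1.** A posterior $\eta$ is *$\mathbb A$-free* if the only $u\in\mathbb A^c$ with $u\cdot\eta\equiv0$ is $u\equiv0$.

**Lemma 2.2.** Let $M,M'$ have entries in $\mathbb A$ and rank $c$ everywhere, and let $\eta$ be $\mathbb A$-free. If $M\eta=M'\eta'$ for some function $\eta'$, then $M(x)$ and $M'(x)$ have the same column span for every $x$.

**Proof.** Fix $c+1$ bags, and let $u_y\in\mathbb A$ be the minor of $[M'\,|\,Me_y]$ on those rows. By linearity in the last column, $u\cdot\eta$ is a minor of $[M'\,|\,M'\eta']$, so it vanishes. Hence $u\equiv0$. All such minors vanish and $M'$ has rank $c$, so each $Me_y$ lies in the span of $M'$. The two spans have equal dimension. ∎

The learner therefore only has to distinguish matrices with a common span.

**Definition 2.3.** A family $\mathcal M$ is *span-reconstructible* if the following holds. Whenever $M,M'\in\mathcal M$ have the same column span and $Mq=M'q'$ for positive probability vectors $q,q'$, we have $\arg\max q=\arg\max q'$.

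**Theorem 2.4.** Let $\mathbb A$ be an admissible algebra and $\mathcal M$ a family. There is a learner that is Bayes consistent in every scenario with an $(\mathbb A,\mathcal M)$-process and an $\mathbb A$-free posterior if and only if $\mathcal M$ is span-reconstructible.

**Proof.**

**Sufficiency:** Choose increasing compact sets $\mathbb A_i$ with union $\mathbb A$. Since $\mathcal M$ is locally closed, there are increasing compact sets $\mathcal M_i\subset\mathcal M$ such that every compact subset of $\mathcal M$ lies in one of them. The processes with entries in $\mathbb A_i$ and values in $\mathcal M_i$ form a compact set $\mathcal C_i$. These sets exhaust the $(\mathbb A,\mathcal M)$-processes. Fix a dense sequence in each nonempty $\mathcal C_i$, and write $M^+=(M^\top M)^{-1}M^\top$.

Say that $M'\in\mathcal C_i$ *passes at level $i$* if, for every box $B$ and label $y$,
$$
\Big\|\frac1n\sum_{l:\,x_l\in B}(\mathrm{Id}-M'M'^+)(x_l)\,e_{s_l}\Big\|\le n^{-1/4},\qquad
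\frac1n\sum_{l:\,x_l\in B}\Big((M'^+(x_l)e_{s_l})_y-\frac1i\Big)\ge-n^{-1/4}.
$$
As in the tests of Dembo and Peres (1994), the learner selects the first level that fits. It takes the least $i$ at which a member of the dense sequence passes, and the first such member $\hat M$. It predicts a maximizer of $\hat M^+(x)\hat p(x)$, where $\hat p(x)$ is the empirical bag distribution of the $\lceil\sqrt n\rceil$ nearest neighbors of $x$. If nothing passes, it predicts arbitrarily.

Three facts hold almost surely.

1. We have $\hat p\to p$ in $L^1(\mu)$. This follows from continuity of $p$, Hoeffding's inequality, Fubini's theorem and dominated convergence.
2. The empirical mean of $\mathbb I\{x\in B\}F(x,s)$ converges to its expectation for all rational boxes $B$ and all continuous $F$. This follows from the strong law and separability.
3. The selected level is eventually bounded. Indeed, take $i_0$ with $M\in\mathcal C_{i_0}$ and $\eta\ge1/i_0$. For the true $M$ at level $i_0$, the first average has mean zero and the second has nonnegative mean. Boxes form a VC class, so both deviate by $O(\sqrt{\log n/n})$ uniformly in $B$. Hence members of the dense sequence close enough to $M$ pass.

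Every subsequence thus has a further subsequence along which the level equals a constant $i$ and $\hat M\to M'\in\mathcal C_i$ uniformly. Passing to the limit in the two tests gives $p=M'\eta'$ with $\eta'=M'^+p\ge1/i$. The entries of $\eta'$ sum to one because $M'$ is column-stochastic.

By Lemma 2.2 and span-reconstructibility, $\eta'$ and $\eta$ have the same maximizers everywhere. Since $\hat M^+\hat p\to\eta'$ in $L^1(\mu)$, the mass of instances that receive a non-Bayes label tends to zero along the subsequence. Therefore $\mathcal R(\hat y)\to\mathcal R^*$.

**Necessity:** Let $M,M',q,q'$ violate Definition 2.3. Then $M'=MT$ for an invertible $T$ whose columns sum to one, and $q'=T^{-1}q$. By symmetry, assume that some label $y$ maximizes $q$ but not $q'$. Move $q$ slightly towards $e_y$. Then $y$ is its only maximizer and still does not maximize $T^{-1}q$.

By Proposition 2.7(a) below, there is a free posterior $\eta$ uniformly close to $q$. The posterior $\eta'=T^{-1}\eta$ is also free, because $u\cdot\eta'=(T^{-\top}u)\cdot\eta$. The scenarios $(\mu,\eta,M)$ and $(\mu,\eta',M')$ generate the same data, while the two excess risks of any classifier add up to at least a positive constant. ∎

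The condition in Theorem 2.4 does not involve $\mathbb A$. If a family can be learned when the process is constant, it can be learned, for free posteriors, when the process is any Hölder function or any ReLU network of the instance.

### 2.3 Bags that contain the true label

Call $M$ *noiseless* if $M_{s,y}=0$ whenever $y\notin s$. Let $M^{-y}$ be the submatrix obtained by deleting column $y$ and all bags that contain $y$. Define
$$
\mathcal N=\{M\text{ noiseless}:\ M^{-y}\text{ has rank }c-1\text{ for every }y\}.
$$
This set is relatively open among noiseless matrices. Its members have rank $c$, since $Mq=0$ forces $q_j=0$ for $j\ne y$, for each $y$. It contains every noiseless matrix that gives positive probability to each singleton bag.

**Theorem 2.5.** Let $\mathbb A$ be admissible.

(a) Distinct members of $\mathcal N$ have distinct column spans. Hence one learner is Bayes consistent for all $(\mathbb A,\mathcal N)$-processes and all $\mathbb A$-free posteriors.

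(b) Call $\eta$ *identifiable* if $M\eta=M'\eta'$ implies $\eta'=\eta$, for all posteriors $\eta'$ and all $(\mathbb A,\mathcal N)$-processes $M,M'$. Then $\eta$ is identifiable if and only if it is $\mathbb A$-free.

(c) Let $M\notin\mathcal N$ be a noiseless matrix in which every bag that is possible under one of its labels is possible under all of them. Then there are a noiseless matrix $M'$ and free posteriors $\eta,\eta'$ with $M\eta=M'\eta'$ and with disjoint Bayes labels at every instance.

**Proof.** See Appendix B. ∎

These scenarios need not be label-aligned. Take two labels, abstention rates $(1/4,3/4)$, and any posterior with $1/2<\eta_1<3/4$. Label 1 is the Bayes label everywhere, but label 2 is more frequent in the bags. PL A-$k$NN converges to label 2 on this open set of posteriors. The learner of Theorem 2.4 converges to label 1 on a generic subset of it.

This agrees with the maximality theorem of Errandonea et al. (2026). The label-aligned scenario that produces the same bags has a process that is not an $(\mathbb A,\mathcal N)$-process.

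### 2.4 Freeness assumption

We now show that freeness is typical. Within a Hölder class we use a vector form of the self-similarity condition from the theory of confidence bands, where the scalar form is known to be generic (Giné and Nickl, 2010).

**Definition 2.6.** Let $\beta>0$ be a non-integer. A posterior $\eta\in C^\beta$ is *$\beta$-rough* with constant $\kappa>0$ if
$$\sup_I|v\cdot\eta-P|\ge\kappa\|v\|r^\beta$$
for every cube $I\subset\mathcal X$ of side $r$, every $v\in V$, and every polynomial $P$ of degree at most $\lfloor\beta\rfloor$.

**Proposition 2.7.**

(a) For every admissible $\mathbb A$, the $\mathbb A$-free posteriors form a dense $G_\delta$ set in the uniform norm.

(b) Let $\eta_y\propto\exp(P_y)$, where the $P_y$ are polynomials whose pairwise differences are nonconstant. Then $\eta$ is free for the algebra generated by ReLU networks.

(c) The $\beta$-rough posteriors are open and dense among posteriors in the norm of $C^\beta$. They are $C^\gamma$-free for every $\gamma>\beta$.

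**Proof.** See Appendix B. ∎

Part (b) covers logistic models with distinct weight vectors and classes with distinct Gaussian distributions.

The threshold in (c) is sharp. If $\gamma\le\beta$, any two posteriors $\eta,\eta'\in C^\beta$ can be confused. Pair $\eta$ with abstention rates $\eta'$, and pair $\eta'$ with abstention rates $\eta$. Both scenarios give the bag $\{y\}$ probability $\eta_y\eta'_y$.

## 3 The PL-Span algorithm

This section determines the statistical cost of not knowing a Hölder process. We first describe the algorithm, then give its rates of convergence, and finally prove that they are optimal.

Fix a non-integer $\beta>0$, an exponent $\gamma>\beta$, and constants $L,\kappa,\sigma>0$. Let $\mathcal P$ be the set of scenarios in which:

- $\mu$ has a density $f\ge1/L$ with $\|f\|_{C^\gamma}\le L$;
- $\eta$ is $\beta$-rough with constant $\kappa$, and $\|\eta\|_{C^\beta}\le L$;
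- $M$ is noiseless, $\|M\|_{C^\gamma}\le L$, and $\sigma_{\min}(M^{-y}(x))\ge\sigma$ for all $x,y$.

The rate is governed by $\rho=\max\{\rho_1,\rho_2,\rho_3\}$, where
$$
\rho_1=2+\frac d\beta,\qquad
\rho_2=2+\frac d\gamma+\frac{2\beta}{\gamma-\beta},\qquad
\rho_3=1+\frac d{2\gamma}+\frac{4\beta+d}{2(\gamma-\beta)}.
$$

On a small cell, the process is almost a polynomial while the posterior oscillates. The non-polynomial part of the bag density therefore lies close to the subspace $M(x)V$. PL-Span estimates this subspace by regressing the oscillations of each bag on those of $c-1$ reference bags. It then recovers each column of $M$ from its support. Regression on local oscillations appears in Datta and Stein (2025). The use of a window divided into finer cells follows Kennedy et al. (2024).

Set
$$
\varepsilon=n^{-1/\rho},\qquad H=\varepsilon^{1/\gamma},\qquad h=H/\lceil H\varepsilon^{-1/(\gamma-\beta)}\rceil,\qquad m=\lceil\gamma\rceil-1 .
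$$
For a query $x_0$, let $\Omega$ be the space of polynomial maps $\omega:\mathbb R^d\to\mathbb R^{\mathcal S}$ of degree at most $m$. We identify $\omega$ with its coefficient vector in the variable $(x-x_0)/H$. For $J\subset\mathcal S$, let $\Omega_J$ consist of the maps whose components outside $J$ vanish.

Let $\chi$ be the vector of orthonormal tensor Legendre polynomials on $[0,1]^d$ with total degree in $(3m,K]$. The integer $K$ depends only on the parameters of $\mathcal P$ and is fixed in Lemma B.2. For a cube $I$ with lowest corner $x_I$ and side $r$, write $\chi_I(x)=\chi((x-x_I)/r)$ on $I$, and zero elsewhere. Other functions are rescaled in the same way.

**Algorithm 1: PL-Span**

*Inputs:* instance $x_0$ and training examples $\{(x_l,s_l)\}_{l=1}^n$. *Output:* label $\hat y(x_0)$.

1. Take a cube $W\subset\mathcal X$ of side $H$ containing $x_0$. Cut it into $N=(H/h)^d$ cells $I$.
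2. For each half $i=1,2$ of the sample, define a linear map on $\Omega$ with one block per cell,
$$(\hat\Theta_i\omega)_I=N^{-1/2}h^{-\beta-d}\operatorname*{average}_{l\text{ in half }i}\ \omega_{s_l}(x_l)\,\chi_I(x_l).$$
3. Set $\hat G=\hat\Theta_1^\top\hat\Theta_2$. Let $\hat G_J$ be its rows indexed by $\Omega_J$, and $\hat G_{JJ}$ the corresponding square block. Choose $J$ of size $c-1$ to maximize $\sigma_{\min}(\hat G_{JJ})$.
4. For each bag $s$, solve $\hat G_J\hat\omega^s=0$ for $\hat\omega^s\in e_s+\Omega_J$. Let $\hat B$ be the matrix with rows $\hat\omega^s(x_0)$.
5. Take a cube $W_0\subset\mathcal X$ of side $\varepsilon^{1/\beta}$ containing $x_0$. Let $k_0$ be the reproducing kernel of the polynomials of degree at most $\lfloor\beta\rfloor$ in $L^2(W_0)$. Set $\hat g=\frac1n\sum_{x_l\in W_0}k_0(x_0,x_l)e_{s_l}$ and $\hat p=\hat g/\sum_s\hat g_s$.
6. For each $y$, let column $y$ of $\hat M$ minimize $\|\hat B(z-\hat p)\|$ over probability vectors $z$ supported on $\mathcal S_y$.
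7. Let $\hat\eta(x_0)$ minimize $\|\hat Mq-\hat p\|$ over probability vectors $q$. Return a maximizer of $\hat\eta(x_0)$.

If a step is undefined, take $\hat\eta(x_0)$ uniform.

### 3.1 Rates of convergence

Let $\Gamma(x)$ be the difference between the two largest entries of $\eta(x)$.

**Theorem 3.1.** (Query-specific convergence) For every $\nu\ge2$ there is a constant $C_\nu$ such that, for all scenarios in $\mathcal P$ and all $x\in\mathcal X$,
$$\mathbb E\|\hat\eta(x)-\eta(x)\|^\nu\le C_\nu\,n^{-\nu/\rho}.$$

**Proof.** See Appendix B. ∎

By Markov's inequality, a sample of order $\Gamma(x)^{-\rho}$ suffices to give $x$ its Bayes label with any fixed confidence.

For $\alpha\ge0$, let $\mathcal P_\alpha$ consist of the scenarios in $\mathcal P$ that satisfy the margin condition $\mu(\Gamma\le t)\le Lt^\alpha$ for all $t>0$.

**Theorem 3.2.** (Rates of convergence) There is a constant $C$ such that PL-Span satisfies
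$$\sup_{\mathcal P_\alpha}\ \mathbb E[\mathcal R(\hat y)-\mathcal R^*]\le C\,n^{-(1+\alpha)/\rho}.$$

**Proof.** See Appendix B. ∎

### 3.2 Optimality of PL-Span

**Theorem 3.3.** (Lower bound) Let $0<\alpha\le\min\{1,d/\beta\}$ and $\sigma\le1/4$. Let $L$ be large enough and $\kappa$ small enough, depending on $c,d,\alpha,\beta,\gamma$. There is $C'>0$ such that, for all large $n$, every learner satisfies
$$\sup_{\mathcal P_\alpha}\ \mathbb E[\mathcal R(\hat y)-\mathcal R^*]\ge C'\,n^{-(1+\alpha)/\rho}.$$
The bound already holds for uniform $\mu$ and abstention processes.

**Proof.** See Appendix B. ∎

Each exponent has a separate source. The first is the cost of estimating the posterior, and $n^{-(1+\alpha)/\rho_1}$ is the rate with clean labels (Audibert and Tsybakov, 2007). The second is the cost of estimating the span when the oscillation in each cell can be measured. The third applies when single cells are too noisy, so that only correlations summed over many cells carry information.

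All three regimes occur. For $d=1$ and $\beta=1/2$:

| $\gamma$ | $2$ | $1$ | $3/4$ |
|---|---|---|---|
| $\rho$ | $\rho_1=4$ | $\rho_2=5$ | $\rho_3=23/3$ |

If $\gamma\ge2\beta$ and $d\ge4\beta$, then $\rho=\rho_1$. In that range, bags from an unknown, instance-dependent and misaligned process give the supervised rate.

## 4 Conclusion

Learning from partial labels needs neither a known process nor label alignment. A free posterior reveals the column span of the process at every instance, and learning is possible exactly when that span resolves the remaining ambiguity. For noiseless bags, a leave-one-out rank condition ensures this. For Hölder processes, PL-Span attains the minimax rate.

### Limitations

The results are theoretical, and the learner of Theorem 2.4 is not computationally efficient. PL-Span requires the class parameters and a smooth instance density, and its constants depend on the number of bags. The lower bound covers only the stated range of $\alpha$. Deterministic labels fall outside our setting, although under $\mathcal N$ they are label-aligned and so are covered by earlier work.

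## Appendix A. On the generality of span-reconstructibility

### A.1 Partial labels models from Errandonea et al. (2026)

Every family of label-aligned matrices is span-reconstructible, since the bag distribution alone determines the Bayes labels. A family that contains a matrix and a nontrivial column permutation of it is not span-reconstructible. This accounts for the permutation example in that paper.

### A.2 Label replacement noise from Lv et al. (2023)

Suppose that, with an unknown constant probability $t<1$, the label is replaced by a uniform label before an $(\mathbb A,\mathcal N)$-process acts. The data are those of a noiseless scenario with posterior $(1-t)\eta+t/c$. This posterior is an invertible linear image of $\eta$ with the same maximizers, so it is free whenever $\eta$ is. Theorem 2.5(a) therefore applies.

### A.3 Partial labels model from Wen et al. (2021)

In this model, given true label $i$, each label $j$ enters the bag independently with probability $q_{ij}$. Suppose that $q_{ii}=1$ and $q_{ij}<1$ for $j\neq i$. Then the matrix lies in $\mathcal N$. Errandonea et al. (2026) show that this model is not learnable with stochastic labels. Their example has a single instance, and a constant posterior is never free.

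The true label may also be missing. Assume only that $q_{ii}>q_{ij}$ for $j\ne i$, and that $q_{1j},\dots,q_{cj}$ are distinct for each $j$. We claim that distinct matrices in this family have distinct spans. For $c=2$ this is essentially the identification argument of Hui and Walter (1980).

Let $Q=\sum_it_iMe_i$ be a product law with marginals $z_j$, and suppose that $t_1\ne0$. If $Q\ne Me_1$, choose $j_1$ with $z_{j_1}\ne q_{1j_1}$, and list the other labels as $j_2,\dots,j_c$. The function
$$(\mathbb I\{j_1\in s\}-z_{j_1})\prod_{i\ge2}(\mathbb I\{j_i\in s\}-q_{ij_i})$$
has mean zero under $Q,Me_2,\dots,Me_c$ and nonzero mean under $Me_1$. This is a contradiction. The same argument applies to any nonzero $t_i$, so the columns are the only product laws in their span.

Omitting the first factor shows that the columns are linearly independent. The inequalities $q_{ii}>q_{ij}$ determine their order, which proves the claim.

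## Appendix B. Theorems, Lemmas, and Proofs

### B.1 Notation

Let $U$ be a $c\times(c-1)$ matrix whose columns are an orthonormal basis of $V$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the class parameters and the moment order. Terms $o(1)$ are uniform over the class. We take $n$ large throughout, since small $n$ can be absorbed into the constants of the upper bounds.

### B.2 Proof of Theorem 2.5

(a) Let $M,M'\in\mathcal N$ have the same span, and write $M'e_y=Mt$. On the bags without $y$, this reads $M^{-y}(t_j)_{j\ne y}=0$. So $t$ is a multiple of $e_y$, and the column sums give $t=e_y$. Thus $M'=M$, and Theorem 2.4 applies.

(b) If $\eta$ is free, Lemma 2.2 and part (a) give $M'=M$, and hence $\eta'=\eta$.

Conversely, let $u\cdot\eta\equiv0$ with $u\in\mathbb A^c$ nonzero. Scale $u$ so that $|u_y|\le1/2$. Then $\eta'_y=(1+u_y)\eta_y$ defines a posterior different from $\eta$. Abstention rates $(1+u_y)/2$ applied to $\eta$ give the same bags as rates $1/2$ applied to $\eta'$.

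(c) There are a label $y$ and a vector $t\ne0$ with $t_y=0$ such that $Mt$ vanishes outside $\mathcal S_y$. Put $u=t-(\sum_jt_j)e_y\in V\setminus\{0\}$. By the hypothesis on $M$, the support of $Mu$ lies in the support of $Me_y$. So for small $\tau>0$, the matrix $T=\mathrm{Id}+\tau ue_y^\top$ is invertible, and $M'=MT$ is stochastic and noiseless.

The vector $q'=\mathbf 1/c-\tau u/(2c)$ satisfies
$$Tq'=\mathbf 1/c+\tau(1-\tau u_y)\,u/(2c).$$
Thus $q'$ and $Tq'$ have disjoint sets of maximizers. By Proposition 2.7(a), take a free $\eta'$ close to $q'$, and let $\eta=T\eta'$. ∎

### B.3 Proof of Proposition 2.7

We begin with a construction that is also used in the lower bound. Fix a smooth $\psi:\mathbb R^d\to\mathbb R^{c-1}$ supported in $(0,1/4)^d$. Choose its components orthonormal in $L^2$ and orthogonal to the polynomials of degree at most $\lfloor\beta\rfloor$.

For an integer $b\ge2$, let $\mathcal D_j$ be the partition of $\mathcal X$ into cubes of side $r_j=b^{-j}$. For $F:\mathcal X\to\mathbb R^c$ and $I\in\mathcal D_j$, define
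$$C_I(F)=r_j^{-\beta-d}\int_IU^\top F\,\psi_I^\top .$$

**Lemma B.1.**

(i) A posterior $\eta\in C^\beta$ with $\sigma_{\min}(C_I(\eta))\ge\tau$ for all $I\in\bigcup_j\mathcal D_j$ is $\beta$-rough with a constant proportional to $\tau b^{-\beta}$.

(ii) Let $F=\sum_{j\ge0}r_j^\beta F_j$. Suppose that on each $I\in\mathcal D_j$, the function $F_j$ is the rescaled copy of a smooth function $G^I$ with compact support in $(0,1)^d$. Suppose also that the derivatives of $G^I$ up to order $\lfloor\beta\rfloor+1$ are bounded by $B_0$. Then $\|F\|_{C^\beta}\lesssim B_0$. If $b$ is large in terms of $B_0$, then for every $I$,
$$\Big\|C_I(F)-\int U^\top G^I\psi^\top\Big\|\le\tfrac12 .$$

**Proof.** (i) For $v=Uz$ and a polynomial $P$ of degree at most $\lfloor\beta\rfloor$, we have
$$z^\top C_I(\eta)=r_j^{-\beta-d}\int_I(v\cdot\eta-P)\psi_I^\top.$$
So $\sup_I|v\cdot\eta-P|\gtrsim\tau\|v\|r_j^\beta$. Every cube of side $r$ contains a grid cube of side at least $r/(2b)$.

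(ii) Derivatives of order $i$ of the $j$th term are $O(B_0r_j^{\beta-i})$. These bounds are summable for $i\le\lfloor\beta\rfloor$. With $\beta'=\beta-\lfloor\beta\rfloor\in(0,1)$, the increments of the highest derivatives over a distance $t$ are at most a constant times
$$B_0\sum_j\min\{r_j^{\beta'},\,t\,r_j^{\beta'-1}\}\lesssim B_0t^{\beta'}.$$

Now fix $I\in\mathcal D_j$. A level $i>j$ contributes $O(B_0b^{-(i-j)\beta})$ to $C_I(F)$. A level $i<j$ contributes $O(B_0b^{-(j-i)(1-\beta')})$, as is seen by subtracting its Taylor polynomial on $I$. The total is $O(B_0(b^{-\beta}+b^{\beta'-1}))$. ∎

**Proof of (a).** The set $\mathbb A^c\setminus\{0\}$ is a countable union of compact sets $\mathcal U$. For each of them, the posteriors annihilated by some $u\in\mathcal U$ form a closed set. By Baire's theorem, it suffices to show that this set has empty interior.

Fix $\eta$ and a small $\tau>0$. In each cell of a grid of mesh $r$, choose $c$ interior points. Let $\zeta$ be a continuous map into the simplex that takes the values $e_1,\dots,e_c$ at these points.

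Suppose that $u\in\mathcal U$ annihilates $(1-\tau)\eta+\tau\zeta$. Equicontinuity gives, uniformly in $x$, $y$ and $u$ as $r\to0$,
$$(1-\tau)\,u(x)\cdot\eta(x)+\tau u_y(x)=o(1).$$
Averaging with weights $\eta_y(x)$ gives $u\cdot\eta=o(1)$, and then $u=o(1)$. This is impossible for small $r$, because $\mathcal U$ is bounded away from zero.

**Proof of (b).** Any $u\in\mathbb A^c$ is polynomial on the cells of a finite polyhedral partition. So it suffices to show that $\sum_yu_ye^{P_y}\equiv0$, with polynomial $u_y$, forces every $u_y=0$. We use induction on the number of terms.

Divide by $e^{P_c}$. Choose a directional derivative $\partial$ with $\partial(P_y-P_c)\not\equiv0$ for all $y<c$, and apply it until $u_c$ disappears. Each application replaces $u_y$ by $\partial u_y+u_y\,\partial(P_y-P_c)$. Comparing degrees shows that this map is injective on polynomials. The induction hypothesis gives $u_y=0$ for $y<c$, and then $u_c=0$.

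**Proof of (c).** Openness follows from Taylor's theorem. For density, take polar decompositions $C_I(\eta)=O_IS_I$, with $O_I$ orthogonal and $S_I$ positive semidefinite. Form $F$ as in Lemma B.1 with $G^I=UO_I\psi$. Then $\sigma_{\min}(C_I(\eta+\tau F))\ge\tau/2$, so $\eta+\tau F$ is a rough posterior for all small $\tau>0$.

For freeness, let $u\in(C^\gamma)^c$ annihilate a rough $\eta$, and fix $x_0$. Let $T$ be the Taylor polynomial of $\eta$ at $x_0$ of degree $\lfloor\beta\rfloor$. Let $v$ be the projection of $u(x_0)$ onto $V$. On a cube of side $r$ containing $x_0$, the remainder $\eta-T$ lies in $V$ and is $O(r^\beta)$. Hence
$$0=u\cdot T+v\cdot(\eta-T)+o(r^\beta).$$
Since $\gamma>\beta$ and $\beta$ is not an integer, $u\cdot T$ is within $o(r^\beta)$ of a polynomial of degree at most $\lfloor\beta\rfloor$. Roughness forces $v=0$. So the entries of $u(x_0)$ are equal, and $u\cdot\eta=0$ makes them zero. ∎

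### B.4 Proof of Theorems 3.1 and 3.2

We first prove three lemmas. Fix $x_0$, and put
$$D=MU,\qquad g=fp,\qquad\Theta=\mathbb E\hat\Theta_i,\qquad G=\Theta^\top\Theta.$$
Note that $H^\gamma=\varepsilon\asymp h^{\gamma-\beta}$ and $h/H\to0$.

We also have $\sigma_{\min}(M)\ge\sigma/\sqrt2$. To see this, apply $\|Mq\|\ge\sigma\|(q_j)_{j\ne y}\|$ to a label $y$ with the smallest $|q_y|$.

**Lemma B.2.** For a sufficiently large constant $K$, the matrices $R_I=h^{-\beta-d}\int_I\chi_I\,\eta^\top U$ satisfy $\|R_Iz\|\asymp\|z\|$.

**Proof.** Let $T$ be the Taylor polynomial of $\eta$ at $x_I$ of degree $\lfloor\beta\rfloor$. For a unit vector $z$, we have $R_Iz=\int\chi F$, where
$$F(t)=h^{-\beta}(Uz)\cdot(\eta-T)(x_I+ht).$$
This function has bounded $C^\beta$ norm, which gives the upper bound. It also satisfies the scalar version of Definition 2.6 with constant $\kappa$.

The functions with these two properties form a compact set in the uniform norm. This set contains no polynomial, because $\lfloor\beta\rfloor+1>\beta$. So each member has a nonzero Legendre coefficient of degree above $3m$. By compactness, one finite $K$ works for all members, with a uniform lower bound. ∎

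**Lemma B.3.** For every $\nu\ge2$, we have $\mathbb E\|\hat G-G\|^\nu\lesssim\varepsilon^\nu$ and $\mathbb E\|\hat g-g(x_0)\|^\nu\lesssim\varepsilon^\nu$.

**Proof.** We start with an expansion of $\Theta$. For $\omega\in\Omega$, put $\bar u=fD^\top\omega$. On a cell $I$, with $T$ as above,
$$\omega\cdot g=\omega\cdot fMT+\bar u\cdot U^\top(\eta-T).$$
Replace $fM$ by its Taylor polynomial of degree $m$. This shows that the first term is within $O(h^\gamma\|\omega\|)$ of a polynomial of degree at most $3m$. Such polynomials are orthogonal to $\chi_I$, and $\eta-T=O(h^\beta)$. Therefore
$$\sqrt N(\Theta\omega)_I=R_I\bar u(x_I)+O\big(\operatorname{osc}_I\bar u+\varepsilon\|\omega\|\big),\tag{1}$$
where $\operatorname{osc}_I$ is the oscillation on $I$. In particular, $\|(\Theta\omega)_I\|\lesssim N^{-1/2}\|\omega\|$.

We use Rosenthal's inequality for independent centered random vectors, whose constant does not depend on the dimension (Pinelis, 1994):
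$$\mathbb E\Big\|\sum_lZ_l\Big\|^\nu\lesssim\Big(\sum_l\mathbb E\|Z_l\|^2\Big)^{\nu/2}+\sum_l\mathbb E\|Z_l\|^\nu .$$

Put $\lambda=nh^d$ and $t=N^{-1/2}h^{-\beta}/\lambda$. The inequalities $\rho\ge\rho_2$ and $\rho\ge\rho_3$ give
$$t^2\lambda=\frac1{nH^dh^{2\beta}}\lesssim\varepsilon^2,\qquad t^2\lambda\sqrt N=\frac1{nH^{d/2}h^{d/2+2\beta}}\lesssim\varepsilon .\tag{2}$$
They also imply $N\lambda\gtrsim1$ and $N\lambda^2\gtrsim1$.

Let $E_i=\hat\Theta_i-\Theta$, so that $\hat G-G=\Theta^\top E_2+E_1^\top\Theta+E_1^\top E_2$. The dimension of $\Omega$ is fixed, so it suffices to evaluate each term on unit vectors $\omega',\omega$.

One example falls in a given cell with probability $O(h^d)$, and it contributes $O(t)$ to that block only. For a deterministic vector $a=(a_I)$, Rosenthal's inequality gives
$$\mathbb E|a\cdot E_2\omega|^\nu\lesssim t^\nu\Big\{(\lambda\|a\|^2)^{\nu/2}+\lambda\sum_I\|a_I\|^\nu\Big\},\tag{3}$$
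$$\mathbb E\|(E_1\omega')_I\|^\nu\lesssim t^\nu(\lambda^{\nu/2}+\lambda),\qquad\mathbb E\|E_1\omega'\|^\nu\lesssim t^\nu(N\lambda)^{\nu/2}.\tag{4}$$

With $a=\Theta\omega'$, the right side of (3) is at most a constant times $(t^2\lambda)^{\nu/2}\{1+(N\lambda)^{1-\nu/2}\}\lesssim\varepsilon^\nu$. The other linear term is symmetric.

For the quadratic term, condition on the first half and take $a=E_1\omega'$. By (3), (4) and (2),
$$\mathbb E|E_1\omega'\cdot E_2\omega|^\nu\lesssim t^{2\nu}\{(N\lambda^2)^{\nu/2}+N\lambda^{1+\nu/2}+N\lambda^2\}\lesssim(t^2\lambda\sqrt N)^\nu\lesssim\varepsilon^\nu .$$

Finally, $g$ has bounded $C^\beta$ norm, and $k_0=O(\varepsilon^{-d/\beta})$ reproduces polynomials. So $\hat g$ has bias $O(\varepsilon)$. By Rosenthal's inequality, its centered $\nu$th moment is $O((n\varepsilon^{d/\beta})^{-\nu/2})$. This is $O(\varepsilon^\nu)$ because $\rho\ge\rho_1$. ∎

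**Lemma B.4.** Suppose that $\|\hat G-G\|$ is below a small constant. Then there is a matrix $B$ with $\|B\|\lesssim1$ such that:

- $BD(x_0)=0$;
- $z-Bz\in M(x_0)V$ for all $z\in\mathbb R^{\mathcal S}$;
- $\|\hat B-B\|\lesssim\varepsilon+\|\hat G-G\|$.

**Proof.** In (1), we have $\operatorname{osc}_I\bar u=o(1)\|\omega\|$, and $D=D(x_0)+o(1)$ on $W$. By Lemma B.2, $\|\Theta\omega\|$ is therefore comparable to the root mean square of $\|D(x_0)^\top\omega\|$ over $W$, up to an additive $o(1)\|\omega\|$.

Let $D_J$ consist of the rows of $D$ in $J$, and let $\sigma_J=\sigma_{\min}(D_J(x_0))$. Equivalence of norms on polynomials gives
$$\sigma_J-o(1)\lesssim\sigma_{\min}(G_{JJ})^{1/2}\lesssim\sigma_J+o(1).$$
The upper bound is obtained by testing a constant $\omega$. By the Cauchy–Binet formula, some $J$ has $\sigma_J\gtrsim1$. So the selected $J$ has $\sigma_{\min}(\hat G_{JJ})\gtrsim1$, and hence $\sigma_J\gtrsim1$.

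It follows that $D_J$ has a bounded inverse on $W$. Define
$$B(x)z=z-D(x)D_J(x)^{-1}z_J .$$
This matrix function has bounded $C^\gamma$ norm on $W$, and $B=B(x_0)$ has the first two properties.

Let $\omega^s$ be the Taylor polynomial of degree $m$ at $x_0$ of row $s$ of $B(x)$. Then $\omega^s\in e_s+\Omega_J$ and $\|\omega^s\|\lesssim1$. Since $B(x)D(x)=0$, we have $D^\top\omega^s=O(H^\gamma)$ on $W$. By (1), $\|\Theta\omega^s\|\lesssim\varepsilon$, so $\|G\omega^s\|\lesssim\varepsilon$. Therefore
$$\|\hat\omega^s-\omega^s\|=\|\hat G_{JJ}^{-1}\hat G_J\omega^s\|\lesssim\varepsilon+\|\hat G-G\|.$$
Evaluating at $x_0$ gives the third property. ∎

**Proof of Theorem 3.1.** All functions are evaluated at $x_0$. Put $\Delta=\varepsilon+\|\hat G-G\|+\|\hat g-g\|$. By Lemma B.3, it suffices to show that $\|\hat\eta-\eta\|\lesssim\Delta$. This is trivial unless $\Delta$ is below a small constant. In that case Lemma B.4 applies, and $\|\hat p-p\|\lesssim\Delta$.

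The column $Me_y$ is feasible in step 6. Also $B(Me_y-p)=BM(e_y-\eta)=0$, since $e_y-\eta\in V$. Hence $\|B(\hat Me_y-p)\|\lesssim\Delta$.

By the second property of $B$, we can write $\hat Me_y=Mt+O(\Delta)$ with $\sum_jt_j=1$. On the bags without $y$, this gives $\|M^{-y}(t_j)_{j\neq y}\|\lesssim\Delta$. So $t=e_y+O(\Delta)$, and $\|\hat M-M\|\lesssim\Delta$.

Since $\eta$ is feasible in step 7, we get $\|M(\hat\eta-\eta)\|\lesssim\Delta$. The bound $\sigma_{\min}(M)\ge\sigma/\sqrt2$ finishes the proof. ∎

**Proof of Theorem 3.2.** The excess risk at $x$ is at most $2\|\hat\eta(x)-\eta(x)\|$, and it is zero unless this quantity is at least $\Gamma(x)$. By Theorem 3.1 with $\nu=\alpha+2$, its expectation is at most a constant times $\varepsilon\min\{1,(\varepsilon/\Gamma(x))^{\alpha+1}\}$.

Sum over the set $\{\Gamma\le\varepsilon\}$ and the sets $\{2^j\varepsilon<\Gamma\le2^{j+1}\varepsilon\}$. The margin condition bounds the total by a constant times $\varepsilon^{1+\alpha}\sum_{j\ge0}2^{-j}$. ∎

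### B.5 Proof of Theorem 3.3

We combine Assouad's method with mixtures over random signs, as in Robins et al. (2009) and Kennedy et al. (2024). Roughness requires oscillations at every scale, so we compare the mixtures one scale at a time. Write $d_H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.

**Lemma B.5.** Let $p_1,\dots,p_k$ be laws on a fixed finite set with entries bounded below. Let $w_i,w_i'$ be vectors with zero sum such that $\|w_i\|,\|w_i'\|\lesssim\vartheta$ and $\|w_i-w_i'\|\lesssim\varepsilon\vartheta$, where $\vartheta$ is small. Let $Q$ be the average of $\bigotimes_i(p_i+\xi w_i)$ over $\xi=\pm1$, and define $Q'$ from the $w_i'$. Then
$$d_H^2(Q,Q')\lesssim k(k-1)\varepsilon^2\vartheta^4.$$

**Proof.** For $k\le1$ the laws coincide. If $k\ge2$ and $k\vartheta^2\ge1$, convexity and subadditivity give $d_H^2\lesssim k\varepsilon^2\vartheta^2$, which suffices.

Now let $k\vartheta^2<1$. Under $\bigotimes_ip_i$, the variables $z_i=w_i(s_i)/p_i(s_i)$ are independent and centered. Write $z_A=\prod_{i\in A}z_i$. The density of $Q$ with respect to $\bigotimes_ip_i$ is
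$$\tfrac12\prod_i(1+z_i)+\tfrac12\prod_i(1-z_i)=\sum_{|A|\text{ even}}z_A .$$
It is at least $\prod_i(1-z_i^2)^{1/2}\gtrsim1$. The differences $z_A-z_A'$ are orthogonal for distinct $A$, and they are bounded by $|A|\varepsilon(C\vartheta)^{|A|}$. Hence
$$d_H^2(Q,Q')\lesssim\varepsilon^2\sum_{j\ge2}\binom kj j^2(C\vartheta)^{2j}\lesssim k(k-1)\varepsilon^2\vartheta^4 .\qquad∎$$

**Step 1: the posteriors.** Let $\varepsilon=(\theta/n)^{1/\rho}$, where $\theta>0$ is a small constant chosen last. No implicit constant depends on $\theta$.

Fix a smooth $\phi:\mathbb R^d\to[0,1]$, supported in $(1/4,1)^d$ and equal to one on the *core* $[1/2,3/4]^d$. Its support is disjoint from that of $\psi$. Let $v=e_1-e_2$ and $\Lambda=1+\sup|v\cdot U\psi|$. Take $b$ to be a large multiple of 4 with $b^{-\beta}\le1/32$ and $2b^{d-\alpha\beta}\le(b/4)^d$.

We select cubes $\mathcal K_j\subset\mathcal D_j$, starting from $\mathcal K_0=\{\mathcal X\}$. In the core of each cube of $\mathcal K_j$, select $\lceil b^{(j+1)(d-\alpha\beta)}/|\mathcal K_j|\rceil$ cubes of $\mathcal D_{j+1}$. Since $\alpha\beta\le d$, induction gives
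$$b^{j(d-\alpha\beta)}\le|\mathcal K_j|\le2b^{j(d-\alpha\beta)},$$
so the cores have room for them. The unions $Z_j=\bigcup\mathcal K_j$ are nested and have volume $\asymp r_j^{\alpha\beta}$.

Let $j_*$ be the largest $j$ with $r_j^\beta\ge\varepsilon$. Put $\phi_j=\sum_{I\in\mathcal K_j}\phi_I$ for $j\le j_*$, and $\phi_j=0$ for $j>j_*$.

If $\rho=\rho_1$, let $j_0=j_*-1$. Otherwise let $j_0$ be the largest $j$ with $r_j\ge\varepsilon^{1/\gamma}$. In both cases $j_0<j_*$. The cubes $W\in\mathcal K_{j_0}$ are the *windows*, and we write $H=r_{j_0}$.

Let $a_0=\tau\Lambda r_{j_*}^\beta/8\asymp\varepsilon$, and let $a\in[a_0,2a_0]$ be chosen in Step 2. For independent uniform signs $\xi_I$ and $\zeta_W$, define
$$
\delta=a\sum_W\zeta_W\phi_W,\qquad
\eta=\frac{(2,2,1,\dots,1)}{c+2}+\tau\sum_{j\ge0}r_j^\beta\Big\{\sum_{I\in\mathcal D_j}\xi_IU\psi_I+\Lambda(1-\phi_j)v\Big\}+\delta v .
$$
Here $\tau$ is a constant so small that $\eta$ is bounded below and labels 1 and 2 are always the two most probable.

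Up to a constant vector, $\eta/\tau$ is a series as in Lemma B.1, with $G^I=\xi_IU\psi+t_I\phi v$ and $|t_I|\le2\Lambda$. The disjoint supports give $\int U^\top G^I\psi^\top=\xi_I\mathrm{Id}$. So, for $b$ large, $\eta$ has bounded $C^\beta$ norm and is rough with a fixed constant, for all signs.

**Step 2: the margin.** Let $F=\eta_1-\eta_2-2\delta$, which depends on neither $a$ nor $\zeta$. Its level-$j$ term lies in $[0,3\tau\Lambda r_j^\beta]$. That term vanishes where $\phi_j=1$, and it is at least $\tau\Lambda r_j^\beta$ where $\phi_j=0$. Hence
$$F\ge\tau\Lambda r_j^\beta\ \text{ outside }Z_j,\qquad0\le F\le a_0\ \text{ on }Z_{j_*+1}.\tag{5}$$
The first bound gives $\operatorname{vol}\{F\le t\}\lesssim t^\alpha$.

We have $\Gamma=|F+2\delta|$. Outside $Z_{j_*}$, we have $F\ge4a$, so $\Gamma\ge F/2$. On $Z_{j_*}$, we have $\delta=\pm a$, so $\Gamma\ge|F-2a|$.

Let $\varpi$ be the image under $F$ of Lebesgue measure on $Z_{j_*}$. Its mass is $O(\varepsilon^\alpha)$. The Hardy–Littlewood maximal inequality states that
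$$\operatorname{Leb}\Big\{z:\ \sup_{t>0}\varpi[z-t,z+t]/t>A\Big\}\lesssim\varpi(\mathbb R)/A .$$
Take $A$ to be a large constant times $\varepsilon^{\alpha-1}$. Then, for each $\xi$, at least $7/8$ of the values $a\in[a_0,2a_0]$ satisfy
$$\varpi[2a-t,2a+t]\lesssim\min\{\varepsilon^{\alpha-1}t,\ \varepsilon^\alpha\}\le t^\alpha\quad\text{for all }t>0 .$$
The last inequality uses $\alpha\le1$.

By Fubini's theorem, we can fix $a$ so that this holds with probability at least $7/8$ over $\xi$. Call such $\xi$ *good*. With $\mu$ uniform, a good $\xi$ gives the margin condition for every $\zeta$.

**Step 3: the processes.** Let $M^\circ$ be the abstention process with rates $1/2$. If $\rho=\rho_1$, take $M=M^\circ$.

Otherwise, let $j_1$ be the largest $j$ with $r_j\ge\varepsilon^{1/(\gamma-\beta)}$, and put $h=r_{j_1}$. Decompose $\eta=\tilde\eta+\delta v+\Phi$, where
$$\Phi=\sum_{j>j_1}\Phi_j,\qquad\Phi_j=\tau r_j^\beta\Big\{\sum_{I\in\mathcal D_j}\xi_IU\psi_I-\Lambda\phi_jv\Big\}.$$
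Then $\tilde\eta$ is a posterior that is bounded below and depends only on the signs $\xi$ of levels up to $j_1$. Also $\Phi=O(h^\beta)$.

Let $M$ be the abstention process with rates
$$\pi_y=\frac{\tilde\eta_y}{2(\tilde\eta_y+\delta v_y)} .$$
Then $M=M^\circ+O(\varepsilon)$ and $M(\tilde\eta+\delta v)=M^\circ\tilde\eta$. Consequently
$$p=M^\circ\tilde\eta+M\Phi .\tag{6}$$
The signs $\zeta$ thus affect the bags only through the small term $M\Phi$. Moreover, $\sigma_{\min}(M^{-y})\ge\min_j\pi_j\ge1/4$.

To check smoothness, rescale a window to the unit cube. There, the $C^\gamma$ norm of $\tilde\eta$ is at most a constant times
$$1+\sum_{j\le j_1}r_j^\beta(H/r_j)^\gamma\lesssim1+H^\gamma h^{\beta-\gamma}\lesssim1 .$$
So $\pi_y-1/2$ is $a$ times a compactly supported function of bounded $C^\gamma$ norm. Scaling back and joining the disjoint windows gives $\|M\|_{C^\gamma}\lesssim1+aH^{-\gamma}\lesssim1$. For good $\xi$, the scenario therefore belongs to $\mathcal P_\alpha$.

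**Step 4: one sign cannot be detected.** Fix a window $W$ and the signs $\zeta$ of all other windows. Let $Q^\pm$ be the law of the sample when $\zeta_W=\pm1$, averaged over all $\xi$, and let $M^\pm$ be the corresponding processes. The $c+1$ bags in use have probabilities bounded below. We consider three cases in order.

*Case $\rho=\rho_1$.* Given $\xi$, the bag distributions differ by $O(\varepsilon)$, and only on $W$. So
$$d_H^2(Q^+,Q^-)\lesssim n\varepsilon^{2+d/\beta}=\theta.$$

*Case $\rho=\rho_2$.* By (6), they differ by $O(\varepsilon h^\beta)$, and only on $W$. So
$$d_H^2(Q^+,Q^-)\lesssim nH^d\varepsilon^2h^{2\beta}\asymp n\varepsilon^{\rho_2}=\theta.$$

*Case $\rho=\rho_3$.* Here
$$\frac{2\beta+d}{\gamma-\beta}=2\rho_3-\rho_2\ge\rho_1=\frac{2\beta+d}\beta .$$
So $\gamma-\beta\le\beta$ and $j_1\ge j_*$. Hence $\phi_j=0$ for $j>j_1$, and each $\Phi_j$ is linear in its signs.

Condition on the signs $\xi$ of levels up to $j_1$. For $i\ge j_1$, let $Q_i$ be the law of the sample, averaged over the remaining signs, under the bag distribution
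$$M^\circ\tilde\eta+\sum_{j_1<j\le i}M^-\Phi_j+\sum_{j>i}M^+\Phi_j .$$
Conditionally, $Q_{j_1}=Q^+$ and $Q_i\to Q^-$ in total variation.

To compare $Q_{j-1}$ and $Q_j$, condition also on the instances and on the signs of all levels other than $j$. Both laws then factor over the cubes of $\mathcal D_j$, and they agree outside $W$. Apply Lemma B.5 with $\vartheta=r_j^\beta$ in each of the $(H/r_j)^d$ cubes inside $W$. The number $k$ of instances in a cube satisfies $\mathbb E\,k(k-1)\le n^2r_j^{2d}$. Subadditivity and convexity give
$$d_H^2(Q_{j-1},Q_j)\lesssim n^2\varepsilon^2H^dr_j^{d+4\beta}.$$
Summing the square roots over $j>j_1$ and removing the conditioning, we obtain
$$d_H(Q^+,Q^-)\lesssim n\varepsilon H^{d/2}h^{d/2+2\beta}\asymp n\varepsilon^{\rho_3}=\theta .$$

In all three cases, a small $\theta$ makes the total variation distance between $Q^+$ and $Q^-$ at most $1/4$.

**Step 5: the excess risk.** By (5), on $W\cap Z_{j_*+1}$ the Bayes label is 1 or 2 according to the sign $\zeta_W$, and $\Gamma\ge a$. By Step 4, any learner misses the Bayes label at each such point with probability at least $3/8$, on average over the signs.

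So the expected fraction of $Z_{j_*+1}$ that receives a non-Bayes label is at least $3/8$. Signs $\xi$ that are not good contribute at most $1/8$ to this average. Hence, for some good $\xi$ and some $\zeta$, the expected fraction is at least $1/4$. That scenario lies in $\mathcal P_\alpha$, and
$$\mathbb E[\mathcal R(\hat y)-\mathcal R^*]\ge\tfrac14\,a\operatorname{vol}(Z_{j_*+1})\gtrsim\varepsilon^{1+\alpha}=(\theta/n)^{(1+\alpha)/\rho}.\qquad∎$$
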